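# Sharp Consistency Rates for Sample Average Approximations of Uncertain Optimal Control Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of an expected terminal cost for a nonlinear control system with random parameters, approximated with $M$ samples and $N$ Euler steps. The constraints are compact and convex. The data and their first derivatives are bounded, and the derivatives are $\alpha$-Hölder continuous, uniformly in the parameter. The dynamics need not be affine in the control, and no regularization is used. We strengthen the consistency theorem of Phelps, Royset, and Gong to convergence that is uniform over all admissible controls, with rates. For $\alpha=1$, a fixed initial state, and controls in the unit ball of $\mathbb R^m$, the expected errors in optimal value and in stationarity are $O(\sqrt{m/M}+1/N)$. The constant depends only on the bound on the data, and both terms are sharp for $M\ge m$. For $\alpha<1$, the worst-case exponent of the sampling error in stationarity is
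$$\min\Big\{\frac12,\ \frac\alpha2+\frac{\alpha(1+\alpha)}{m+1}\Big\}.$$
Thus the Monte Carlo rate holds above an explicit smoothness threshold and can fail below it, even at global minimizers of the sampled problem.

**Key words.** optimal control, parameter uncertainty, sample average approximation, optimality functions, metric entropy

**AMS subject classifications.** 49M25, 49K45, 90C15

## 1. Introduction

The *uncertain optimal control problem* (UOCP) asks for an initial state and an open-loop control $\eta=(\xi,u)$ that minimize
$$J(\eta)=\mathbb E^P[F(x^\eta(1,\omega),\omega)],\tag{1.1}$$
where $(\Omega,\Sigma,P)$ is a probability space and
$$\dot x^\eta(t,\omega)=f(x^\eta(t,\omega),u(t),\omega),\qquad x^\eta(0,\omega)=\xi+\iota(\omega).\tag{1.2}$$
The state lies in $\mathbb R^n$ and the control in $\mathbb R^m$. In computations, the expectation is replaced by an average over $M$ independent samples, and time is discretized.

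Phelps, Royset, and Gong [11, Theorems 5.4 and 5.5] proved that, for data with Lipschitz derivatives, the sampled problems are almost surely consistent approximations in the sense of Polak [13]. Accumulation points of minimizers are therefore minimizers, and accumulation points of stationary points are stationary. Their theorem gives no rate. Moreover, the admissible set is not compact in $L^2$, so accumulation points need not exist. For the Euler discretization they proved epiconvergence [11, Theorem 6.2] and left the case of stationary points open.

Later work on this problem has concentrated on dynamics that are affine in the control. Scagliotti [14] proved $\Gamma$-convergence in that setting. Melnikov and Milz [10] obtained the rate $M^{-1/2}$ for optimal values and critical points, assuming Lipschitz derivatives and a strongly convex control cost. Their bounds contain a factor $m^{3/4}$ and degenerate as the convexity modulus tends to zero. Javeed and Milz [8] proved a central limit theorem for optimal values without regularization. Aronna, Machado, and Sierra Fonseca [1] proved limit theorems for values and minimizers with Tikhonov regularization.

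The arguments in [1, 8, 10] place the stationary controls, or the primitives of all controls, in a compact set of small entropy. For general dynamics, stationary controls may oscillate arbitrarily fast, and the primitive of a control no longer governs the state. Some smoothness is also needed, since uniform laws for subdifferentials can fail for Lipschitz integrands [18].

We treat the general dynamics (1.2), with compact convex constraints and bounded data whose first derivatives are bounded and $\alpha$-Hölder continuous, uniformly in $\omega$. Stationarity is measured by $\sqrt{-2\theta}$, where $\theta$ is the optimality function used in [11]. In the unconstrained case this is the norm of the gradient. Our results fall into three groups.

First, for $\alpha=1$, objectives and gradients converge uniformly over all admissible decisions, at the rate $C_L(1+W)M^{-1/2}$ in expectation (Theorems 3.4 and 5.1). Here $W$ is the sum of the Gaussian widths of the two constraint sets, and $C_L$ depends only on the bound on the data. For a fixed initial state and controls in the unit ball this is $\sqrt{m/M}$, which is optimal for $M\ge m$ (Proposition 7.1).

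Second, we determine how the rate depends on smoothness. Put
$$\gamma=\frac\alpha2+\frac{\alpha(1+\alpha)}{m+1},\qquad \alpha_m=\frac{\sqrt{m^2+14m+17}-m-3}{4},\tag{1.3}$$
so that $\gamma>1/2$ exactly when $\alpha>\alpha_m$. We have $\alpha_1=\sqrt2-1$, $\alpha_2=1/2$, and $\alpha_m\to1$. Gradients converge uniformly at the rate $M^{-1/2}$ if $\alpha>\alpha_m$, and at every rate $M^{-\gamma'}$ with $\gamma'<\gamma$ otherwise (Theorem 5.1). A problem with two states shows that $\gamma$ cannot be increased (Proposition 7.2). In particular, $\alpha=1$ is the only Hölder exponent that guarantees the Monte Carlo rate in every control dimension. Optimal values behave differently: they converge at the rate $M^{-1/2}$ and satisfy a central limit theorem for every $\alpha\in(0,1]$ (Corollary 3.7).

Third, Euler discretization adds $O(N^{-\alpha})$ to the error in stationarity and $O(N^{-(1+\alpha)/2})$ to the error in optimal value, with no relation required between $M$ and $N$ (Theorem 6.1). This gives the consistency of stationary points that was left open in [11].

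We do not determine the logarithmic factors when $\alpha\le\alpha_m$. We also do not treat limit laws of minimizers, as in [1], or nonsmooth control costs, as in [10].

The proofs work with reachable sets in $L^2$ of the sample and not with sets of controls. Several ingredients come from elsewhere. Integrating a complexity bound along a flow appears in [21, Appendix B.4], and vector-valued Rademacher averages were applied to gradients in [7]. Our entropy estimate uses Maurey's sampling argument [12] and a sparse tensor decomposition [5]. Its exponent has the form known for convex hulls of smoothly parametrized sets [2, 17]. The first lower bound uses exponentially many separated points, as in [6]. The second uses the Euclidean embedding property of random sign matrices; see [15].

Section 2 states the assumptions. Section 3 estimates the reachable sets and treats the objective. Section 4 discusses optimality functions, and section 5 proves the main theorem. Section 6 adds time discretization, and section 7 gives the examples that prove sharpness.

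## 2. Formulation of the problem

Let $H_2=\mathbb R^n\times L^2(0,1;\mathbb R^m)$. For nonempty compact convex sets $\Xi\subset\mathbb R^n$ and $U\subset\mathbb R^m$, put
$$\mathbf H_C=\{(\xi,u)\in H_2:\ \xi\in\Xi,\ u(t)\in U\text{ a.e.}\}.$$
Define $\mathbf H_O\subset\mathbf H_C$ in the same way from open convex subsets of $\Xi$ and $U$, when these exist.

**Problem $B_C$:** Minimize (1.1) over $\mathbf H_C$, subject to (1.2).

**Problem $B_O$:** Minimize (1.1) over $\mathbf H_O$, subject to (1.2).

We write $J^*=\inf_{\mathbf H_C}J$; the infimum need not be attained. The symbol $|\cdot|$ denotes Euclidean and operator norms. The following assumptions are in force throughout.

**Assumption 1.** *The maps $f:\mathbb R^n\times\mathbb R^m\times\Omega\to\mathbb R^n$, $F:\mathbb R^n\times\Omega\to\mathbb R$, and $\iota:\Omega\to\mathbb R^n$ are measurable in $\omega$. For each $\omega$, the maps $f(\cdot,\cdot,\omega)$ and $F(\cdot,\omega)$ are continuously differentiable.*

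**Assumption 2.** *There are $L\ge1$ and $\alpha\in(0,1]$ such that $|f|,|f_x|,|f_u|,|F|,|F_x|\le L$ and, for $\phi\in\{f_x,f_u,F_x\}$ and all arguments,*
$$|\phi(x,v,\omega)-\phi(x',v',\omega)|\le L\big(|x-x'|^\alpha+|v-v'|^\alpha\big).$$

For $\alpha=1$ this is a global form of Assumptions 1–5 of [11], where trajectories are confined to a compact set $X_0$. If the bounds hold only on a fixed neighborhood of $X_0\times U$, a smooth cutoff produces the global form with a larger $L$. The cutoff changes neither the admissible trajectories nor, for large $N$, their Euler approximations. The bound on $|F|$ itself plays no role in the statements about gradients.

We use $c$ for absolute constants and $C_L$ for constants depending only on $L$. A constant $C$ may also depend on $\alpha$, $m$, $\Xi$, $U$, and an auxiliary exponent $r'$ or $\gamma'$. In sections 3–6, no constant depends on $M$, $N$, or the probability measure. We usually suppress $\omega$.

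The adjoint state is defined by
$$p^\eta(t)=F_x(x^\eta(1))+\int_t^1f_x(x^\eta(s),u(s))^Tp^\eta(s)\,ds.\tag{2.1}$$
By Picard iteration and Gronwall's inequality, $x^\eta(t)$ and $p^\eta(t)$ are well defined, measurable in $\omega$, and continuous in $(\eta,t)$. They satisfy
$$|\dot x^\eta|\le L,\qquad |p^\eta|\le B:=Le^L,\qquad |x^\eta(t)-x^{\eta'}(t)|\le C_L\|\eta-\eta'\|_{H_2}.\tag{2.2}$$
Since $H_2$ is separable, the suprema of empirical averages below reduce to countable suprema and are measurable.

## 3. Approximation by sample averages

Let $\omega_1,\omega_2,\dots$ be independent with law $P$, and let $P_M$ be the empirical measure of the first $M$. We write $Pz=\int z\,dP$. With $T(\eta,\omega)=F(x^\eta(1,\omega),\omega)$, set
$$J^M(\eta)=\frac1M\sum_{i=1}^MT(\eta,\omega_i),\qquad \delta_M=\sup_{\eta\in\mathbf H_C}|J^M(\eta)-J(\eta)|.$$
Problems $B_C^M$ and $B_O^M$ are obtained by replacing $J$ with $J^M$.

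For a finitely supported probability measure $Q$ on $\Omega$, let $\mathcal E=L^2(Q;\mathbb R^n)$, with norm $\|\cdot\|$. Our basic objects are the reachable sets
$$\mathcal X_t=\{x^\eta(t,\cdot):\eta\in\mathbf H_C\}\subset\mathcal E.$$

### 3.1. Preliminary results on Gaussian widths

Let $G$ be the centered Gaussian process on a Hilbert space whose covariance is the inner product. The *width* $w(S)$ of a set $S$ is the supremum of $\mathbb E\max_{z\in S_0}G(z)$ over finite $S_0\subset S$. It is invariant under translations and isometries. We put
$$W=w(\Xi)+w(U).$$
A point has width $0$, and the unit ball of $\mathbb R^m$ has width at most $\sqrt m$.

Let $\mathcal N(S,\varepsilon)$ be the least number of sets of diameter at most $\varepsilon$ that cover $S$. We use four classical facts.

(a) *Sudakov–Fernique inequality* [20, section 7.2]. If two centered Gaussian vectors satisfy $\mathbb E(X_a-X_b)^2\le\mathbb E(Y_a-Y_b)^2$ for all $a,b$, then $\mathbb E\max X_a\le\mathbb E\max Y_a$.

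(b) *Dudley's inequality* [20, section 8.1]. We have $w(S)\le c\int_0^{\operatorname{diam}S}\sqrt{\log\mathcal N(S,\varepsilon)}\,d\varepsilon$.

(c) *Talagrand's comparison theorem* [20, sections 8.5–8.6]. If $(\mathbb E|X_z-X_{z'}|^q)^{1/q}\le\sqrt q\,\|z-z'\|$ for all $q\ge2$ and $z,z'\in S$, then $\mathbb E\sup_{z\in S}|X_z-X_{z_0}|\le c\,w(S)$ for every $z_0\in S$.

(d) *Schoenberg's theorem* [16]. For $0<\alpha\le1$, every Hilbert space admits a map $j_\alpha$ into a Hilbert space with $\|j_\alpha(z)-j_\alpha(z')\|=\|z-z'\|^\alpha$. We write $w_\alpha(S)=w(j_\alpha(S))$, so that $w_1=w$.

**Lemma 3.1.** *Let $a,b_1,\dots,b_k$ be maps from a set $I$ into Hilbert spaces. If*
$$\|a(i)-a(i')\|\le\sum_{j=1}^k\|b_j(i)-b_j(i')\|\qquad(i,i'\in I),$$
*then $w(a(I))\le\sqrt k\sum_jw(b_j(I))$.*

*Proof.* Apply (a) to $G(a(i))$ and $\sqrt k\sum_jG_j(b_j(i))$, where the $G_j$ are independent copies of $G$. ∎

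For a class $S$ of functions $\Omega\to\mathbb R^d$ and independent uniform signs $\kappa_i$, define
$$R(S)=\mathbb E_\kappa\sup_{z\in S}\Big|\frac1M\sum_{i=1}^M\kappa_iz(\omega_i)\Big|.$$
For the bounded separable classes considered here, symmetrization [19, section 2.3] gives
$$\mathbb E\sup_{z\in S}|(P_M-P)z|\le2\,\mathbb E R(S).\tag{3.1}$$

**Lemma 3.2.** *Fix the sample. Let $S'$ lie in the ball of radius $b$ about the origin of $L^2(P_M;\mathbb R^d)$, and let each element of $S$ be within distance $\sigma$ of $S'$. Then*
$$R(S)\le\sigma+c\,(b+w(S'))M^{-1/2}.$$

*Proof.* The Cauchy–Schwarz inequality gives $R(S)\le\sigma+R(S')$. Let $X_z=|M^{-1/2}\sum_i\kappa_iz(\omega_i)|$. Then $\mathbb EX_z^2=\|z\|^2$ and $|X_z-X_{z'}|\le X_{z-z'}$. The Khintchine–Kahane inequality [9, Chapter 4] gives $(\mathbb EX_z^q)^{1/q}\le c\sqrt q\,\|z\|$ for $q\ge2$. By (c), $\mathbb E\sup_{S'}X_z\le b+c\,w(S')$. ∎

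### 3.2. Uniform convergence of $J^M$ to $J$

**Proposition 3.3.** *For every finitely supported $Q$ and every $t\in[0,1]$, we have $w(\mathcal X_t)\le e^{\sqrt2L}W$.*

*Proof.* Restrict $\eta$ to a finite subset of $\mathbf H_C$, and let $\psi(t)$ be the width of the corresponding points $x^\eta(t)$. For $z,z'\in\mathcal E$,
$$\|f(z,v)-f(z',v')\|\le L\|z-z'\|+L|v-v'|.$$
By Lemma 3.1, the points $f(x^\eta(s),u(s))$ have width at most $\sqrt2L(\psi(s)+w(U))$. On the finite-dimensional space $\mathcal E$, the process $G$ is a random linear functional. The integral form of (1.2) therefore yields
$$\psi(t)\le w(\Xi)+\sqrt2L\int_0^t(\psi(s)+w(U))\,ds.$$
Gronwall's inequality gives $\psi(t)+w(U)\le e^{\sqrt2Lt}W$. Take the supremum over finite subsets. ∎

**Theorem 3.4.** *Under Assumptions 1–2, $\mathbb E\,\delta_M\le C_L(1+W)M^{-1/2}$.*

*Proof.* Take $Q=P_M$. The class $\{T(\eta,\cdot)\}$ is bounded by $L$ and is an $L$-Lipschitz image of $\mathcal X_1$. By Lemma 3.1 and Proposition 3.3, its width is at most $C_LW$. Apply Lemma 3.2 and (3.1). ∎

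### 3.3. Entropy of the reachable sets

Widths alone do not give the sharp rate for gradients when $\alpha<1$, so we also estimate covering numbers. Put
$$\beta=1+\alpha,\qquad r=\frac12+\frac{\beta}{m+1}\le\frac32,\qquad r_0=\min\{r,1\}.$$
Thus $\gamma=\alpha r$. For an integer $\ell\ge1$, let $k=2^{\ell(m+1)}$, so that $k^{-r}=2^{-\ell\beta}k^{-1/2}$.

We first freeze the state in the right-hand side of (1.2). For an admissible trajectory $y:[0,1]\to\mathcal E$, define
$$Y^u(t)=\int_0^tf(y(s),u(s))\,ds,\qquad \mathcal A(y)=\{\xi+\iota+Y^u:(\xi,u)\in\mathbf H_C\}.$$

**Lemma 3.5.** *The set $\mathcal A(y)$ can be covered by $\exp(Ck\ell^2)$ balls*

(i) *of radius $C\ell k^{-r_0}$ in $L^2(0,1;\mathcal E)$;*

(ii) *of radius $C\ell k^{-r}$ in $L^2(\nu;\mathcal E)$, for any probability measure $\nu$ on $[0,1]$ supported on at most $2^\ell+1$ points.*

*Proof.* In case (i), let $\nu$ be Lebesgue measure and $\rho=\max\{2^{-\ell\beta},k^{-1/2}\}$. In case (ii), let $\rho=2^{-\ell\beta}$. In both cases the required radius is $C\ell\rho k^{-1/2}$, and $k^{-2}\le\rho k^{-1/2}$. Define
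$$D(s,v)=\mathbf 1_{[s,1]}(\cdot)\,f(y(s),v)\in L^2(\nu;\mathcal E),\qquad\text{so that}\quad Y^u=\int_0^1D(s,u(s))\,ds.$$
We construct a subspace $Z$ with
$$\dim Z\le C\ell k,\qquad \operatorname{dist}(D(s,v),Z)\le C\ell\rho\quad(s\in[0,1],\ v\in U).\tag{3.2}$$

Fix a cube containing $U$. Let $I_j$ denote piecewise multilinear interpolation in $v$ on its dyadic grid of level $j\ge0$, and put $I_{-1}=0$. This grid has at most $C2^{jm}$ nodes $z$. The nodal basis functions $b_{j,z}$ are nonnegative and sum to one. The value $I_jf(x,v)$ is a convex combination of values at nodes within distance $C2^{-j}$ of $v$, whose barycenter is $v$. Hence
$$|f-I_jf|\le C2^{-j\beta},\qquad |f_x-I_jf_x|\le C2^{-j\alpha}.$$
Set $\psi_{j,z}(s)=(f-I_{j-1}f)(y(s),z)$. Since $I_j-I_{j-1}=I_j(1-I_{j-1})$,
$$\Big\|f(y(s),v)-\sum_{j=0}^\ell\sum_zb_{j,z}(v)\psi_{j,z}(s)\Big\|\le C2^{-\ell\beta}.\tag{3.3}$$
Because $|\dot y|\le L$, the function $\psi_{j,z}$ has Lipschitz constant at most $C2^{-j\alpha}$. It is also bounded by $C2^{-j\beta}$. Thus, for $s<s'$,
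$$\|\mathbf 1_{[s,1]}\psi_{j,z}(s)-\mathbf 1_{[s',1]}\psi_{j,z}(s')\|_{L^2(\nu;\mathcal E)}\le C2^{-j\alpha}(s'-s)+C2^{-j\beta}\nu([s,s'))^{1/2}.\tag{3.4}$$

For each $j\le\ell$, partition $[0,1]$ into intervals such that any $s<s'$ in the same interval satisfy
$$s'-s\le2^{j\alpha-\ell\beta},\qquad \nu([s,s'))\le2^{2j\beta}\rho^2.$$
Note that $2^{\ell\beta-j\alpha}\ge2^\ell$. In case (i), $C(2^{\ell\beta-j\alpha}+2^{-2j\beta}\rho^{-2})$ intervals suffice. In case (ii), we make each atom the right endpoint of its interval, and $C2^{\ell\beta-j\alpha}$ intervals suffice.

Choose one point $s$ in each interval, and let $Z$ be spanned by the resulting elements $\mathbf 1_{[s,1]}\psi_{j,z}(s)$, over all $j$ and $z$. The distance bound in (3.2) follows from (3.3) and (3.4). The dimension bound follows from $2^{jm}2^{\ell\beta-j\alpha}\le k$ and, in case (i), from
$$2^{j(m-2\beta)}\rho^{-2}\le\max\{\rho^{-2},\,2^{\ell m}2^{-2\ell\beta}\rho^{-2}\}\le k.$$

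Let $\Pi$ be the orthogonal projection onto $Z$. The elements $\Pi Y^u$ lie in a ball of radius $L$ in $Z$, which has a $k^{-2}$-net of size $\exp(Ck\ell^2)$.

The element $(1-\Pi)Y^u$ is the mean of $(1-\Pi)D(s,u(s))$ for $s$ uniform on $[0,1]$. This random vector has norm at most $C\ell\rho$. Computing the variance of an average of $k$ independent copies shows that some such average lies within $C\ell\rho k^{-1/2}$ of the mean.

The set of all $D(s,v)$ has a $k^{-2}$-net of size $\exp(C\ell)$. Indeed, $D$ is Lipschitz in $v$. In $s$, it is $\frac12$-Hölder in case (i), and Lipschitz on each of at most $2^\ell+2$ intervals in case (ii). The averages therefore have a $k^{-2}$-net of size $\exp(Ck\ell)$. Combining the two nets with a $k^{-2}$-net of $\Xi$ proves the lemma. ∎

**Proposition 3.6.** *Suppose that $2\alpha\le m$, and let $0<r'<r$. For every finitely supported $Q$, every $t\in[0,1]$, and every $\varepsilon>0$,*
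$$\log\mathcal N(\mathcal X_t,\varepsilon)\le C\varepsilon^{-1/r'}.$$

*Proof. Step 1: whole trajectories.* Use the equivalent norm $\|y\|_*=\|e^{-4Ls}y(s)\|_{L^2(0,1;\mathcal E)}$. For any admissible trajectory $y$, equation (1.2) and Young's convolution inequality give
$$\|x^\eta-(\xi+\iota+Y^u)\|_*\le\tfrac14\|x^\eta-y\|_*.$$
Consider a set of decisions whose trajectories have $\|\cdot\|_*$-diameter at most $\delta$, and let $y$ be one of these trajectories. By Lemma 3.5(i), the set splits into $\exp(Ck\ell^2)$ parts, each with trajectories of diameter at most $\delta/2+C\ell k^{-r_0}$.

Start with $\mathbf H_C$ and repeat this subdivision $C\ell$ times. We obtain $\exp(Ck\ell^3)$ reference trajectories such that every $x^\eta$ lies within $C\ell k^{-r_0}$ of one of them in $L^2(0,1;\mathcal E)$.

*Step 2: a fixed time.* The case $t=0$ is immediate, so let $t>0$. Put $q=2^\ell$ and $h=t/q$. The hypothesis $2\alpha\le m$ gives
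$$k^{-r_0}q^{-1/2}\le k^{-r}.\tag{3.5}$$
Indeed, this is clear for $r\le1$, and otherwise $k^{r-1}=2^{\ell(\beta-(m+1)/2)}\le2^{\ell/2}$.

Fix $\eta=(\xi,u)$. Write $x=x^\eta$, let $y$ be its reference trajectory, and set
$$d(s)=f(x(s),u(s))-f(y(s),u(s)).$$
Then $\|d\|_{L^2(0,1;\mathcal E)}\le C\ell k^{-r_0}$. For $1\le j\le q$, choose $s_j$ independently and uniformly in $[(j-1)h,jh]$, and put $s_{q+1}=t$. Define
$$e_j=\int_0^{s_j}d(s)\,ds-h\sum_{i<j}d(s_i),\qquad1\le j\le q+1.$$
The sum is an unbiased estimate of $\int_0^{(j-1)h}d$, with variance at most $h\|d\|_{L^2}^2$. The remaining integral has norm at most $h^{1/2}\|d\|_{L^2}$. Thus $\mathbb E\|e_j\|^2\le4h\|d\|_{L^2}^2$. By (3.5), some choice of the $s_j$ satisfies
$$\frac1q\sum_{j\le q}\|e_j\|+\|e_{q+1}\|\le C\ell k^{-r}.\tag{3.6}$$

For $j\le q$, replace $u(s_j)$ by a nearest point $v_j$ of a fixed $k^{-2}$-net of $U$, and then round $s_j$ down to a multiple of $k^{-2}$. The paths $x,y,Y^u$ are $L$-Lipschitz. Hence, after changing each $e_j$ by at most $Ck^{-2}$, we have
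$$x(s_j)=\xi+\iota+Y^u(s_j)+h\sum_{i<j}\big[f(x(s_i),v_i)-f(y(s_i),v_i)\big]+e_j,\tag{3.7}$$
and (3.6) remains valid.

Group the decisions according to $y$ and $(s_j,v_j)_{j\le q}$. There are at most $\exp(Ck\ell^3)$ groups. Subdivide each group using Lemma 3.5(ii), where $\nu$ gives mass $1/(2q)$ to each of $s_1,\dots,s_q$ and mass $1/2$ to $t$.

For two decisions in the same part, with trajectories $x,x'$, subtract their equations (3.7). The terms $f(y(s_i),v_i)$ cancel. Thus $a_j=\|x(s_j)-x'(s_j)\|$ satisfies
$$a_j\le b_j+Lh\sum_{i<j}a_i,\qquad\text{where}\quad b_j\ge0,\quad\frac1q\sum_{j\le q}b_j+b_{q+1}\le C\ell k^{-r}.$$
The discrete Gronwall inequality gives
$$a_{q+1}\le b_{q+1}+Le^Lh\sum_{j\le q}b_j\le C\ell k^{-r}.$$
We have proved $\log\mathcal N(\mathcal X_t,C\ell k^{-r})\le Ck\ell^3$ for every $\ell$. Since $\ell$ is proportional to $\log k$, the proposition follows. ∎

The condition $2\alpha\le m$ fails only when $m=1$ and $\alpha>1/2$. In that case Assumption 2 also holds with exponent $1/2$ and constant $2L$, and the proposition applies with $r=5/4$.

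The following corollary extends the limit theorem of [8] to nonaffine dynamics under our assumptions. Its last step is the usual differentiation of an infimum; compare [4].

**Corollary 3.7.** *Under Assumptions 1–2, $\sqrt M(J^M-J)$ converges weakly in $\ell^\infty(\mathbf H_C)$ to a centered Gaussian process $\mathbb G$ with the covariance of $T$. Moreover,*
$$\sqrt M\Big(\inf_{\mathbf H_C}J^M-J^*\Big)\ \Rightarrow\ \lim_{\varepsilon\downarrow0}\ \inf\{\mathbb G(\eta):\eta\in\mathbf H_C,\ J(\eta)\le J^*+\varepsilon\}.$$

*Proof.* Choose $r'>1/2$ in Proposition 3.6. The bounded, pointwise measurable class $\{T(\eta,\cdot)\}$ then has a finite uniform entropy integral. It is Donsker by [19, Theorem 2.5.2].

The functionals $\Phi_M(z)=\inf_\eta[\sqrt M(J(\eta)-J^*)+z(\eta)]$ are $1$-Lipschitz on $\ell^\infty(\mathbf H_C)$. They converge pointwise to $\lim_{\varepsilon\downarrow0}\inf_{J\le J^*+\varepsilon}z$. Apply the extended continuous mapping theorem [19, Theorem 1.11.1] to $\Phi_M(\sqrt M(J^M-J))$. ∎

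## 4. Optimality conditions

**Lemma 4.1.** *The function $T(\cdot,\omega)$ is Fréchet differentiable on $H_2$, with continuous gradient*
$$\nabla T(\eta)=\big(p^\eta(0),\ f_u(x^\eta(\cdot),u(\cdot))^Tp^\eta(\cdot)\big).$$
*Moreover, $\nabla J=P\nabla T$ and $\nabla J^M=P_M\nabla T$, and both are continuous.*

*Proof.* Let $\delta x=x^{\eta'}-x^\eta$ and $\delta u=u'-u$. By (2.1) and Taylor's formula,
$$\frac d{dt}\langle p^\eta,\delta x\rangle=\langle f_u^Tp^\eta,\delta u\rangle+O\big(|\delta x|^{1+\alpha}+|\delta u|^{1+\alpha}\big).$$
Integrate, expand $F$, and use (2.2) and $1+\alpha\le2$. The resulting remainder is at most $C_L\|\eta'-\eta\|_{H_2}^{1+\alpha}$, uniformly in $\omega$, so the expansion can be averaged. Continuity follows from Assumption 2, (2.2), and Gronwall's inequality in (2.1). ∎

Following [11, 13], define
$$\theta_C(\eta)=\min_{\eta'\in\mathbf H_C}\Big\{\langle\nabla J(\eta),\eta'-\eta\rangle+\tfrac12\|\eta'-\eta\|_{H_2}^2\Big\},\qquad\theta_O(\eta)=-\tfrac12\|\nabla J(\eta)\|_{H_2}^2.$$
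Define $\theta_C^M$ and $\theta_O^M$ by replacing $J$ with $J^M$. These functions are continuous and nonpositive, and they vanish at local minimizers of the respective problems. Their zeros are the *stationary points*. For any of these functions we call $\chi=\sqrt{-2\theta}$ the *residual*, and give it the same indices.

**Lemma 4.2.** *Let $K$ be a closed convex subset of a Hilbert space, with $0\in K$. Then*
$$\Theta_K(g)=\Big(\max_{d\in K}\big[-2\langle g,d\rangle-\|d\|^2\big]\Big)^{1/2}$$
*is $1$-Lipschitz in $g$.*

*Proof.* Let $d$ attain the maximum for $g$. Write $\Theta=\Theta_K(g)$, $b=\|d\|$, and $\delta=\|g-g'\|$. We show that $\Theta_K(g')\ge\Theta-\delta$, and may assume $\delta<\Theta$. Testing with $sd\in K$, where $s=1-\delta/\Theta$, gives
$$\Theta_K(g')^2\ge s(\Theta^2+b^2-2\delta b)-s^2b^2=s\Big[\Theta^2-\delta\Theta+\frac\delta\Theta(\Theta-b)^2\Big]\ge(\Theta-\delta)^2.$$
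Exchanging $g$ and $g'$ completes the proof. ∎

Take $K=\mathbf H_C-\eta$ or $K=H_2$. For both the constrained and the open problem, we obtain
$$\sup_\eta|\chi^M(\eta)-\chi(\eta)|\le\Delta_M:=\sup_{\eta\in\mathbf H_C}\|\nabla J^M(\eta)-\nabla J(\eta)\|_{H_2}.\tag{4.1}$$

## 5. Consistency of the approximation

We now prove the main theorem. Recall $\gamma$ and $\alpha_m$ from (1.3).

**Theorem 5.1.** *Suppose that Assumptions 1–2 hold. For every $M\ge1$, we have $(\mathbb E\Delta_M^2)^{1/2}\le\varepsilon_M$, where*

(i) *$\varepsilon_M=C_L(1+W)M^{-1/2}$ if $\alpha=1$;*

(ii) *$\varepsilon_M=CM^{-1/2}$ if $\alpha_m<\alpha<1$;*

(iii) *$\varepsilon_M=CM^{-\gamma'}$, for any fixed $\gamma'\in(0,\gamma)$, if $\alpha\le\alpha_m$.*

*In particular, for both $B_C$ and $B_O$, every measurable choice $\eta^M$ of stationary points of the sampled problem satisfies*
$$\mathbb E\,|\theta(\eta^M)|\le\tfrac12\varepsilon_M^2.$$

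*Proof.* Define
$$\Lambda_0=\sup_{\eta\in\mathbf H_C}|(P_M-P)p^\eta(0)|,\qquad\Lambda(t)=\sup_{\eta\in\mathbf H_C,\,v\in U}\big|(P_M-P)f_u(x^\eta(t),v)^Tp^\eta(t)\big|.$$
Lemma 4.1 gives
$$\Delta_M^2\le\Lambda_0^2+\int_0^1\Lambda(t)^2dt.\tag{5.1}$$
In Steps 1 and 2 we fix the sample and take $Q=P_M$.

*Step 1: approximate states.* We construct paths $\tilde x^\eta$ in $\mathcal E$ with $\|\tilde x^\eta(t)-x^\eta(t)\|\le(1+L)\sigma$, and bound
$$\Gamma=w_\alpha(U)+\sup_tw_\alpha\big(\{\tilde x^\eta(t):\eta\in\mathbf H_C\}\big).$$
If $\alpha=1$, take $\sigma=0$ and $\tilde x^\eta=x^\eta$. Proposition 3.3 gives $\Gamma\le C_LW$.

Now let $\alpha<1$. If $m=1$ and $\alpha>1/2$, first replace $\alpha$ by $1/2$ and $L$ by $2L$. Since $\alpha_1<1/2$, we remain in case (ii). We may thus assume $2\alpha\le m$. In case (ii), choose $r'<r$ with $\alpha r'>1/2$. In case (iii), take $r'=\gamma'/\alpha$, so that $r'<r$ and $\alpha r'<1/2$. Put $\sigma=M^{-r'}$.

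Partition $[0,1]$ into finitely many intervals $I$ of length at most $\sigma$. Choose $t_I\in I$ and a maximal $\sigma$-separated subset $S_I$ of $\mathcal X_{t_I}$. For $t\in I$, let $\tilde x^\eta(t)$ be a fixed point of $S_I$ nearest to $x^\eta(t_I)$. By Proposition 3.6,
$$\log\mathcal N(S_I,\varepsilon)\le C\max\{\varepsilon,\sigma\}^{-1/r'}.$$
Apply Dudley's inequality to $j_\alpha(S_I)$ and to $j_\alpha(U)$. Since $U$ is compact and finite dimensional, $w_\alpha(U)\le C$. We obtain
$$\Gamma\le C+C\int_0^C\max\{\varepsilon,\sigma^\alpha\}^{-1/(2\alpha r')}d\varepsilon\le C\big(1+\sigma^{\alpha-1/(2r')}\big).$$
In all three cases, therefore,
$$C_L\big(\sigma^\alpha+(1+\Gamma)M^{-1/2}\big)\le\varepsilon_M,\tag{5.2}$$
provided the constant in $\varepsilon_M$ is large enough.

*Step 2: approximate adjoints.* Let $\tilde p^\eta$ solve (2.1) with $\tilde x^\eta$ in place of $x^\eta$. Then $|\tilde p^\eta|\le B$ pointwise.

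Jensen's inequality gives $\||z|^\alpha\|_{L^2(Q)}\le\|z\|^\alpha$. Hence $\|F_x(z)-F_x(z')\|\le L\|z-z'\|^\alpha$. Similarly, for $\phi\in\{f_x,f_u\}$ and $p,p'$ bounded pointwise by $B$,
$$\|\phi(z,v)^Tp-\phi(z',v')^Tp'\|\le L\|p-p'\|+LB\|z-z'\|^\alpha+LB|v-v'|^\alpha.\tag{5.3}$$
Gronwall's inequality yields $\|\tilde p^\eta(t)-p^\eta(t)\|\le C_L\sigma^\alpha$.

Restrict $\eta$ to a finite set, and let $\psi(t)$ be the width of the points $\tilde p^\eta(t)$. By (d), the last two terms of (5.3) are distances in Hilbert spaces. Lemma 3.1 and the integral equation for $\tilde p^\eta$ give
$$\psi(t)\le L\Gamma+\sqrt3\int_t^1\big(L\psi(s)+LB\Gamma\big)\,ds.$$
Thus $\{\tilde p^\eta(t):\eta\in\mathbf H_C\}$ has width at most $C_L\Gamma$.

A second application of (5.3) and Lemma 3.1 gives the same bound for
$$\{f_u(\tilde x^\eta(t),v)^T\tilde p^\eta(t):\eta\in\mathbf H_C,\ v\in U\}.$$
By (5.3), each element $f_u(x^\eta(t),v)^Tp^\eta(t)$ lies within $C_L\sigma^\alpha$ of this set. Lemma 3.2 now bounds the Rademacher averages of the classes defining $\Lambda_0$ and $\Lambda(t)$ by the left side of (5.2).

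*Step 3: averaging over the sample.* The bound $\varepsilon_M$ is deterministic. By (3.1), $\mathbb E\Lambda_0\le2\varepsilon_M$ and $\mathbb E\Lambda(t)\le2\varepsilon_M$.

Changing one sample point changes each of these variables by at most $2LB/M$. By the Efron–Stein inequality [3, Chapter 3], their variances are at most $C_L/M$. Substituting in (5.1) and enlarging the constant proves the bound on $\Delta_M$. The last assertion follows from (4.1). ∎

Recall that sampled problems are *consistent approximations* [13] if their objectives epiconverge and $\limsup\theta^M(\eta^M)\le\theta(\eta)$ whenever $\eta^M\to\eta$. The next result strengthens both requirements.

**Corollary 5.2.** *Suppose that Assumptions 1–2 hold, and let $0<\tau<1$. Each of the following inequalities holds with probability at least $1-\tau$:*
$$\delta_M\le C_L\frac{1+W+\sqrt{\log(1/\tau)}}{\sqrt M},\qquad\Delta_M\le\varepsilon_M+C_L\sqrt{\frac{\log(1/\tau)}M}.$$
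*Almost surely, $J^M\to J$, $\theta_C^M\to\theta_C$, and $\theta_O^M\to\theta_O$ uniformly on the admissible sets. In particular, both approximations are consistent.*

*Proof.* One sample point changes $\delta_M$ and $\Delta_M$ by at most $C_L/M$. The inequalities follow from the bounded differences inequality [3, Theorem 6.2] and Theorems 3.4 and 5.1.

Take $\tau=M^{-2}$ and apply the Borel–Cantelli lemma. The residuals are uniformly bounded, so (4.1) gives uniform convergence of the optimality functions. Uniform convergence to continuous limits implies consistency. ∎

The proof also controls the violation of the averaged Pontryagin minimum condition,
$$\pi(\eta)=\int_0^1\max_{v\in U}\mathbb E^P\big\langle p^\eta(t),f(x^\eta(t),u(t))-f(x^\eta(t),v)\big\rangle\,dt.$$
Let $\pi^M$ be its sampled version. Integrating $f_u$ along the segment from $v$ to $u(t)$ gives
$$\sup_{\mathbf H_C}|\pi^M-\pi|\le\operatorname{diam}(U)\int_0^1\Lambda(t)\,dt,$$
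and the right side has mean at most $2\operatorname{diam}(U)\,\varepsilon_M$.

## 6. The time-discretized problem

Let $h=1/N$ and $t_k=kh$. Let $\mathbf H_{C,N}$ consist of those $\eta\in\mathbf H_C$ whose control has a constant value $u_k$ on each interval $[t_k,t_{k+1})$. Define
$$x_0=\xi+\iota,\qquad x_{k+1}=x_k+hf(x_k,u_k),\qquad J^{MN}(\eta)=P_MF(x_N).$$

**Problem $B_C^{MN}$:** Minimize $J^{MN}$ over $\mathbf H_{C,N}$.

Define $\theta_C^{MN}$ and $\chi_C^{MN}$ as in section 4, using $J^{MN}$, the set $\mathbf H_{C,N}$, and the inner product of $H_2$.

**Theorem 6.1.** *Suppose that Assumptions 1–2 hold. For all $M,N$ and every sample,*
$$\sup_{\eta\in\mathbf H_{C,N}}|\chi_C^{MN}(\eta)-\chi_C(\eta)|\le\Delta_M+C_LN^{-\alpha},\tag{6.1}$$
$$\Big|\min_{\mathbf H_{C,N}}J^{MN}-J^*\Big|\le\delta_M+C_LN^{-(1+\alpha)/2}.\tag{6.2}$$
*Every global minimizer $\eta$ of $B_C^{MN}$ satisfies $J(\eta)-J^*\le2\delta_M+C_LN^{-(1+\alpha)/2}$. If $N(M)\to\infty$, then $(B_C^{MN(M)},\theta_C^{MN(M)})$ is almost surely a consistent approximation to $(B_C,\theta_C)$.*

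*Proof.* Let $\eta\in\mathbf H_{C,N}$, and define the discrete adjoint by
$$p_N=F_x(x_N),\qquad p_k=p_{k+1}+hf_x(x_k,u_k)^Tp_{k+1}.$$
By the chain rule, $\nabla J^{MN}(\eta)$ has first component $P_Mp_0$. Its second component equals $P_Mf_u(x_k,u_k)^Tp_{k+1}$ on $[t_k,t_{k+1})$.

The control is constant on each step, so the local error of the state recursion is at most $L^2h^2$. The discrete Gronwall inequality gives $|x_k-x^\eta(t)|\le C_Lh$ for $|t-t_k|\le h$. The local error of the adjoint recursion is then at most $C_Lh^{1+\alpha}$, and its terminal error is at most $C_Lh^\alpha$. Thus $|p_k-p^\eta(t)|\le C_Lh^\alpha$ for $|t-t_k|\le h$. Consequently,
$$|J^{MN}(\eta)-J^M(\eta)|\le C_Lh,\qquad\|\nabla J^{MN}(\eta)-\nabla J^M(\eta)\|_{H_2}\le C_Lh^\alpha.\tag{6.3}$$

Projection onto $\mathbf H_C$ acts pointwise in time, so it maps $\eta-\nabla J^{MN}(\eta)$ into $\mathbf H_{C,N}$. The minimum defining $\theta_C^{MN}(\eta)$ is therefore unchanged if it is taken over all of $\mathbf H_C$. Lemma 4.2 and (6.3) prove (6.1).

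For (6.2), we use a standard randomization of the control. Fix any $\eta=(\xi,u)\in\mathbf H_C$. Choose $s_k$ independently and uniformly in $[t_k,t_{k+1}]$, and run the Euler scheme with $u_k=u(s_k)$. Write $\mathbb E'$ for expectation over these choices.

Fix $\omega$, and put $\bar x_k=x^\eta(t_k)$ and $e_k=x_k-\bar x_k$. Then
$$e_{k+1}=e_k+h\big[f(x_k,u_k)-f(\bar x_k,u_k)\big]+h\zeta_k+\varrho_k,\qquad|\varrho_k|\le L^2h^2.$$
Here the vectors $\zeta_k=f(\bar x_k,u_k)-\mathbb E'f(\bar x_k,u_k)$ are independent, centered, and bounded by $2L$. Summing and applying Gronwall's inequality in mean square gives $\mathbb E'|e_k|^2\le C_Lh$.

Since $e_k$ is independent of $u_k$, Taylor's formula gives
$$|\mathbb E'e_{k+1}|\le(1+Lh)|\mathbb E'e_k|+Lh\,\mathbb E'|e_k|^{1+\alpha}+L^2h^2.$$
Hence $|\mathbb E'e_N|\le C_Lh^{(1+\alpha)/2}$. Expanding $F$ in the same way yields
$$|\mathbb E'F(x_N)-T(\eta)|\le C_Lh^{(1+\alpha)/2}.$$
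Averaging over the sample shows that $\min J^{MN}\le J^M(\eta)+C_Lh^{(1+\alpha)/2}$ for every $\eta\in\mathbf H_C$. Together with (6.3), this proves (6.2) and the assertion about minimizers.

Finally, every $\eta\in\mathbf H_C$ is the $H_2$-limit of its grid averages, which belong to $\mathbf H_{C,N}$. Epiconvergence follows from this fact, (6.3), and Corollary 5.2. Convergence of the optimality functions follows from (6.1) and Corollary 5.2. ∎

For $\alpha=1$, a fixed initial state, and $U$ the unit ball, the right sides of (6.1) and (6.2) have mean at most $C_L(\sqrt{m/M}+1/N)$. These bounds do not involve the state dimension or the parameter space.

## 7. Examples and sharpness

In each example, the data are smoothly cut off outside a neighborhood of the reachable states and admissible control values, so that the global bounds of Assumption 2 hold.

### 7.1. Dependence on the number of controls

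**Proposition 7.1.** *There is an absolute constant $L$ with the following property. Let $m,M\ge1$, and put $a=\frac1{12}\min\{1,\sqrt{m/M}\}$. There is a problem satisfying Assumptions 1–2, with $\alpha=1$, $n=1$, $\Xi=\{0\}$, and $U$ the unit ball of $\mathbb R^m$, such that, with probability at least $1-e^{-1}$, every global minimizer $\eta$ of $B_C^M$ satisfies*
$$\chi_C(\eta)\ge a,\qquad J(\eta)-J^*\ge a/4,\qquad J^*-J^M(\eta)\ge2a.$$

*Proof.* Let $v_1,\dots,v_K$ be a maximal $\frac1{32}$-separated subset of the ball of radius $\frac12$. Comparing volumes gives $K\ge16^m$. Let $b$ be a smooth radial function with a fixed profile, supported in $|v|\le\frac1{100}$, with $b(0)=1$.

Let $\omega=(\omega(1),\dots,\omega(K))$ have independent uniform sign coordinates, and let $e$ be a unit vector. Take $\iota=0$, $F(x)=x$, and
$$f(v,\omega)=a\langle e,v\rangle+\sum_{j=1}^K\omega(j)\,b(v-v_j).$$
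The bumps have disjoint supports. With a radial cutoff, $L$ is therefore absolute. We have $J(\eta)=a\int_0^1\langle e,u\rangle\,dt$ and $J^*=-a$. The global minimizers of $J^M$ are the controls that minimize $P_Mf(v)$ over $U$ at almost every time.

By the Paley–Zygmund inequality, a sum of $i$ independent signs is at most $-\sqrt i/2$ with probability at least $3/32>1/16$. Split the sample into $q=\min\{m,M\}$ blocks, each of size at least $M/(2q)$. For each $j$, independence of the blocks gives
$$\Pr\big(P_M\omega(j)\le-4a\big)\ge16^{-m}.$$
These events are independent in $j$, so at least one occurs with probability at least $1-e^{-1}$.

On that event, $\min_UP_Mf\le-7a/2$, whereas $P_Mf\ge-a$ outside the supports of the bumps. Every global minimizer therefore has $|u(t)|\le0.51$ almost everywhere. This proves the two inequalities for values. The constant control increment $-ae$ is feasible at such a control, and testing $\theta_C$ with it gives $\chi_C\ge a$. ∎

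### 7.2. Dependence on smoothness

**Proposition 7.2.** *For every $m\ge1$ and $\alpha\in(0,1]$, there are a problem satisfying Assumptions 1–2, with $n=2$ and $U=[0,1]^m$, and a constant $c_0>0$ with the following property. Almost surely, for all large $M$, Problem $B_C^M$ has a global minimizer $\eta^M$ such that*
$$\chi_C(\eta^M)\ge c_0M^{-\gamma}(\log M)^{-4}.$$

*Proof. Step 1: the system.* Let $\mathcal C_\ell$ be the family of dyadic cubes of side $2^{-\ell}$ contained in $[\frac1{\ell+1},\frac1\ell]\times[0,1]^m$. Its cardinality satisfies $K_\ell\sim\ell^{-2}2^{\ell(m+1)}$. Let $o_q$ be the lower corner of a cube $q$. Let $\omega$ assign independent uniform signs $\omega(q)$ to all these cubes.

Choose a smooth function $b(y,v)=b_1(y)b_2(v)$ with compact support in $(0,1)^{m+1}$. We require that $|b_1|\le1$, that $b_1=1$ on $[\frac14,\frac34]$, and that $b_2$ has range $[-1,1]$. With $\beta=1+\alpha$, define
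$$g(y,v,\omega)=\sum_{\ell\ge1}\sum_{q\in\mathcal C_\ell}\omega(q)\,2^{-\ell\beta}\,b\big(2^\ell((y,v)-o_q)\big).$$
The summands have disjoint supports and uniformly bounded $C^{1,\alpha}$ norms, and the series converges in $C^1$. Any two points meet at most two supports, so $g$ is bounded in $C^{1,\alpha}$ uniformly in $\omega$. Consider
$$\dot y=1,\qquad\dot z=g(y,u,\omega),\qquad\Xi=\{0\}\times[-1,1],\qquad\iota=0,\qquad F(y,z)=|z|^\beta/\beta.$$

Given $M$, let $\ell$ be the least integer with $K:=K_\ell\ge400M$. Put $\delta=2^{-\ell}$ and $\tau=\delta^{m+1}/2$. For every $\lambda\in[-1,1]^{\mathcal C_\ell}$, there is an admissible control with
$$z(1,\omega)=z(0)+\tau\delta^\beta\sum_{q\in\mathcal C_\ell}\lambda_q\,\omega(q).\tag{7.1}$$
To construct it, consider each time interval of length $\delta$ that carries cubes of $\mathcal C_\ell$. Divide its middle half into $\delta^{-m}$ pieces of length $\tau$, one for each of these cubes. On the piece assigned to $q$, hold the control at a point of the control side of $q$ where the rescaled function $b_2$ equals $\lambda_q$. At all other times use $u=0$, where $g$ vanishes.

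*Step 2: interpolation of the sample.* The vectors $a_q=(\omega_i(q))_{i\le M}$, $q\in\mathcal C_\ell$, are independent and uniform on $\{-1,1\}^M$. We claim that, with probability at least $1-e^{-2M}$,
$$\sum_q|\langle a_q,\zeta\rangle|\ge\frac K4|\zeta|\qquad\text{for all }\zeta\in\mathbb R^M.\tag{7.2}$$

Let $\varphi(s)=\min\{|s|,2\}$, so that $\varphi(s)\ge|s|-s^2/8$. For $|\zeta|=1$, the variable $\langle a_q,\zeta\rangle$ has second moment $1$ and fourth moment at most $3$. Hölder's inequality gives
$$\mathbb E\varphi(\langle a_q,\zeta\rangle)\ge3^{-1/2}-\tfrac18>0.45.$$
By symmetrization and the contraction principle [9, Chapter 4], the variable
$$\sup_{|\zeta|=1}\frac1K\sum_q\big[\mathbb E\varphi(\langle a_q,\zeta\rangle)-\varphi(\langle a_q,\zeta\rangle)\big]$$
has mean at most $2\sqrt{M/K}\le0.1$. By the bounded differences inequality, it exceeds $0.2$ with probability at most $e^{-K/200}\le e^{-2M}$. This proves the claim.

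By the Borel–Cantelli lemma, (7.2) holds almost surely for all large $M$. Its left side is the support function of $\{\sum_q\lambda_qa_q:|\lambda_q|\le1\}$. This convex set therefore contains the ball of radius $K/4$. Choose $\lambda$ so that
$$\sum_q\lambda_qa_q=-\frac K{4\sqrt M}(1,\dots,1),\qquad\text{and take}\quad z(0)=\varepsilon:=\frac{\tau\delta^\beta K}{4\sqrt M}.$$
Since $\tau K\le1$, this initial state is admissible. By (7.1), $z(1,\omega_i)=0$ for every $i\le M$. The resulting decision $\eta^M$ has sampled cost zero and is a global minimizer.

*Step 3: the true gradient.* Hold the sample fixed. Under $P$, we have $z(1)=\varepsilon+Z$, where $Z$ is symmetric and
$$\mathbb E^PZ^2\le\tau^2\delta^{2\beta}K=16\varepsilon^2M/K\le\varepsilon^2/25.$$
In particular, $P(|Z|\le\varepsilon/2)\ge3/4$. Put $\phi(s)=|s|^\alpha\operatorname{sign}s$. This function is odd and increasing, so $\phi(\varepsilon+Z)+\phi(\varepsilon-Z)\ge0$. It follows that
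$$\frac{\partial J}{\partial z(0)}(\eta^M)=\tfrac12\,\mathbb E^P\big[\phi(\varepsilon+Z)+\phi(\varepsilon-Z)\big]\ge\tfrac34(\varepsilon/2)^\alpha=:a.$$
Decreasing $z(0)$ by $a\le1$ is feasible. Testing $\theta_C$ with this increment gives $\chi_C(\eta^M)\ge a$.

Finally, $K\asymp M$, $\ell\asymp\log M$, and $\delta^{m+1}\asymp(\ell^2M)^{-1}$, with constants depending only on $m$. Hence
$$\varepsilon\asymp\ell^{-2}(\ell^2M)^{-\beta/(m+1)}M^{-1/2}\ge\ell^{-4}M^{-r}.$$
Since $\gamma=\alpha r$, the proposition follows. ∎

### 7.3. The remaining exponents

Take $\dot x=0$, $\iota=0$, $\Xi=[-2,2]$, and $F(x,\omega)=(x-\omega)^2/2$, where $\omega$ is a uniform sign. The sampled minimizer is $\xi=P_M\omega$, and its true residual is $|P_M\omega|$. No exponent larger than $1/2$ is therefore possible, for any $\alpha$ and $m$. Together with Theorem 5.1 and Proposition 7.2, this shows that the worst-case sampling exponent for stationarity is exactly $\min\{1/2,\gamma\}$.

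For the time step, take the deterministic system $\dot x=x$ with $\iota=0$ and $\Xi=[-1,1]$. If $F(x)=|x-1|^{1+\alpha}$, the Euler minimizer is $\xi=(1+1/N)^{-N}$. Since $e\xi-1\sim1/(2N)$, its true residual is of exact order $N^{-\alpha}$. The discretization term in (6.1) is thus sharp for every $\alpha$. If $F(x)=x$, the optimal values differ by $e-(1+1/N)^N\asymp1/N$, so the discretization term in (6.2) is sharp for $\alpha=1$.
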